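# Change Point Detection in Regression with Feedback Is as Hard as Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a break in a regression function must be in order to be detectable when each covariate may depend on earlier responses. We answer this for every uniformly bounded class of continuous functions on a compact path-connected space that is closed under shrinking and adding an intercept. Up to logarithmic factors, the smallest detectable sum of squared shifts over $n$ observations is $\min(M_n,\sqrt n)$. Here $M_n$ is a fixed point of the optimal mistake bound for predicting the sign of the break online. For kernel classes we identify the limit, up to a factor $\log\log n$, with the penalized information gain. A Gaussian process likelihood-ratio scan with explicit critical levels attains this value up to an additive logarithm. We obtain exact orders for the Matérn and Gaussian kernels and the exact constant for linear regression.

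## 1 Introduction

Avanesov [4] detects breaks in a nonparametric regression by comparing Gaussian process likelihoods on adjacent windows. His theory takes the covariates to be deterministic, and his power guarantee requires the break to exceed the estimation error of Gaussian process regression. His application, however, regresses the return of a stock index on its current level. There each covariate is determined by the earlier responses. We call such dependence *feedback*. It is also present in control and in adaptive experiments. Is the statistic still usable under feedback? Must a break really be large enough to be estimated before it can be detected?

Without feedback, the answer to the second question is no. The theory of Ingster [7] shows that testing is much easier than estimation; see [14] for kernel classes. With feedback, most of the literature concerns estimation and confidence sets. Upper bounds go back to [10, 1], and [15] builds kernel tests from confidence bounds. The closest lower bounds are those of Lattimore [11], Khamaru et al. [8] and Lin et al. [12]. They show that adaptive covariates make a linear functional harder to estimate. They do not determine whether a signal can be detected, since a test need not estimate anything.

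This paper shows that the advantage of testing disappears under feedback, and identifies what governs detection instead. Its contributions are:

- the detection limit of a general function class, up to logarithms, with no smoothness, convexity or entropy assumption (Theorem 3.1);
- a sharper result for general kernels, whose lower bound holds even when the feedback rule is known (Theorem 3.2);
- finite-sample validity and near-optimality of the statistic of [4] under arbitrary feedback (Theorem 3.3).

The model is as follows. We observe covariates $X_i\in\mathcal X$ and responses $y_i=\mu_i+\varepsilon_i$ for $i=1,\dots,N$. There is a filtration $(\mathcal G_i)$ such that $X_i$ is $\mathcal G_{i-1}$-measurable, while $\varepsilon_i\sim\mathcal N(0,1)$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Any such mechanism for producing the covariates is called a *design*. The hypotheses are
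$$\mathbb H_0:\ \mu_i=f_1(X_i)\ \text{ for all } i,\qquad 
\mathbb H_1:\ \mu_i=\begin{cases}f_1(X_i),& i\le\tau,\\ f_2(X_i),& i>\tau.\end{cases}$$
We measure a break by its *energy* over the following $n$ observations,
$$\mathcal E=\sum_{i=\tau+1}^{\tau+n}\big(f_2(X_i)-f_1(X_i)\big)^2 .$$
This is $n$ times the squared observed break extent of [4].

Section 2 explains how feedback hides a break and defines the scan. Section 3 states the theorems, and Section 4 gives examples. The proofs are in the appendices. Throughout, $n\ge16$, and $c,C$ in bounds denote positive constants that are absolute unless stated otherwise.

## 2 The approach

### 2.1 Hiding a break

Put a prior on the break and place each covariate at a zero of the current posterior mean. Given the past, the next shift $g$ then has mean zero and some variance $v$. If $g$ is Gaussian or $|g|\le1$, then
$$\mathrm{KL}\big(\mathrm{law}(g+\varepsilon)\,\|\,\mathcal N(0,1)\big)\le v^2. \tag{2.1}$$
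In the Gaussian case the divergence equals $(v-\log(1+v))/2$. In the bounded case it is at most the $\chi^2$-divergence $\mathbb E e^{gg'}-1\le \mathbb E gg'+\mathbb E(gg')^2=v^2$, where $g'$ is an independent copy of $g$.

An observation therefore carries expected energy $v$ but evidence only $v^2$. This principle is familiar from feedback coding [6, 17], self-tuning control [2] and insider trading [9]. The difficulty for a general class is that the posterior variance may vanish wherever the posterior mean does. Our lower bounds produce zeros of large variance, repeatedly, from connectedness alone.

### 2.2 The scan

Let $k$ be a kernel and $\rho>0$. For an interval $I$ of indices with Gram matrix $K_I$, put
$$L(I)=-\tfrac12\,y_I^T(\mathrm{Id}+\rho K_I)^{-1}y_I,\qquad \ell(I)=\log\det(\mathrm{Id}+\rho K_I).$$
With $I^l=(t-n,t]$ and $I^r=(t,t+n]$, the statistic of [4] is
$$A_n(t)=L(I^l)+L(I^r)-L(I^l\cup I^r).$$
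We take $\rho=\rho_n$ from Definition 3.3 below. In place of the bootstrap we use the critical level
$$x_{n,\alpha}(t)=\tfrac12\big(\rho^{-1}+\ell(I^l)+\ell(I^r)\big)+2\log(2N^2/\alpha).$$
The window $(n,t)$ is *flagged* if $A_n(t)>x_{n,\alpha}(t)$. All windows are scanned.

## 3 Theoretical results

### 3.1 Assumptions and definitions

We define the detection limit in the most favourable case, where $\tau$ and $f_1$ are known. Lower bounds for this case apply to the harder cases as well.

**Definition 3.1 (Detection limit).** Observe $y_i=f(X_i)+\varepsilon_i$ for $i\le n$, and let $\mathcal E=\sum_i f(X_i)^2$. A possibly randomized test *detects energy $e$* over a class $\mathcal F$ if, for every design,
$$\mathbb P_0(\text{reject})\le\tfrac1{10}\qquad\text{and}\qquad \mathbb P_f(\text{accept},\ \mathcal E\ge e)\le\tfrac1{10}\quad\text{for all } f\in\mathcal F.$$
The detection limit $e_n(\mathcal F)$ is the infimum of the energies that some test detects.

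**Definition 3.2 (Mistake bound).** A tree of depth $m$ is a family of points $x(\sigma_1,\dots,\sigma_{t-1})\in\mathcal X$, where $t\le m$ and $\sigma_j=\pm1$. It is *$\delta$-shattered* if for every $\sigma\in\{\pm1\}^m$ there is $f_\sigma\in\mathcal F$ with
$$\sigma_t\,f_\sigma\big(x(\sigma_1,\dots,\sigma_{t-1})\big)\ge\delta\qquad\text{for all } t\le m.$$
Let $\mathrm{Ldim}(\delta)$ be the supremum of the depths of such trees, and set
$$M_n=\max\big\{m\in\mathbb N:\ \mathrm{Ldim}(\sqrt{m/n})\ge m\big\}.$$

The number $\mathrm{Ldim}(\delta)$ is the margin version [5] of Littlestone's dimension [13]. It is the optimal worst-case number of mistakes in predicting $\operatorname{sign}f(X_i)$ online at points where $|f(X_i)|\ge\delta$.

**Definition 3.3 (Information gain and widths).** Let $k$ have reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. Following [18], up to a factor 2, let $\gamma_n(\rho)$ be the maximum of $\log\det(\mathrm{Id}+\rho K)$ over Gram matrices $K$ of $n$ points. Set
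$$\Gamma_n=\min_{\rho>0}\big\{\rho^{-1}+\gamma_n(\rho)\big\},$$
and let $\rho_n$ be a minimizer. With $E$ ranging over subspaces of $\mathcal H$, define
$$w_D=\inf_{\dim E<D}\ \sup_{x}\operatorname{dist}(k_x,E),\qquad G_n=\max_{D\ge2}\,D\log\Big(1+\frac{nw_D^2}{D^2}\Big).$$

Throughout, $\mathcal X$ is a compact path-connected metric space.

**Assumption 3.1.** The class $\mathcal F$ is nonempty and consists of continuous functions $\mathcal X\to[-1,1]$. If $f\in\mathcal F$, $\lambda\ge0$ and $\lambda+|a|\le1$, then $\lambda f+a\in\mathcal F$.

The closure condition holds for every convex class containing the constants $\pm1$, and for many non-convex classes.

**Assumption 3.2.** The kernel $k$ is continuous and $k(x,x)\le1$. The class $\mathcal F$ is the unit ball of $\mathcal H$, and it contains a function $h_0$ with $h_0\ge b_0>0$.

The last condition holds if $k$ is pointwise positive. It also holds once an intercept is added to any kernel.

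### 3.2 The detection limit of a general class

**Theorem 3.1.** Under Assumption 3.1,
$$\frac{c\,\min(M_n,\sqrt n)}{\log^3n}\ \le\ e_n(\mathcal F)\ \le\ C\min\big(M_n\log^2n,\ \sqrt n\big).$$

The lower bound is proved in Appendix A. We walk down a shattered tree. Near a node whose sign is still uncertain, we construct an arc on which the posterior mean changes sign while the variance stays large. Each arc needs its own rescaling and shift of $f_\sigma$, although a break must be one fixed function. We show that $O(\log^2n)$ such transformations suffice. A design can then take real observations for one of them and simulate all the others. The upper bound, proved in Appendix B, uses the expert construction of [5].

**Remark 3.1.** For a convex symmetric class, $\mathrm{Ldim}(\delta)$ is at least the fat-shattering dimension at margin $\delta$, as one sees by taking half-differences of functions. Thus $M_n$ is at least the solution of the balance "dimension $=n\delta^2$" familiar from estimation. Testing without feedback is governed by the balance "$\sqrt{\text{dimension}}=n\delta^2$". The dimension used in online regression [16] allows an arbitrary threshold at each node, whereas only the threshold zero enters here.

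### 3.3 Kernel classes

**Theorem 3.2.** Under Assumption 3.2 there is $c>0$, depending only on $b_0$, such that
$$c\,G_n\le e_n(\mathcal F)\le2\Gamma_n+28\qquad\text{and}\qquad \Gamma_n\le C\,(G_n\log\log n+\log n).$$
The lower bound holds for a single rule $X_i=X_i(y_1,\dots,y_{i-1})$, known to the statistician and used under both hypotheses.

No condition on eigenvalues or eigenfunctions is needed. If $\dim\mathcal H\ge2$, then $G_n\ge\log n$ for large $n$, so the two bounds differ by at most a factor of order $\log\log n$. The proof, in Appendices C and D, attaches an arc to each point of a configuration with maximal Gram determinant and samples these arcs in turn.

### 3.4 Validity and sensitivity of the scan

Now neither the regression functions nor the change points are known. Any number of breaks at deterministic times is allowed.

**Theorem 3.3.** Let Assumption 3.2 hold, let all regression functions belong to $\mathcal F$, and let the design be arbitrary.

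(a) With probability at least $1-\alpha$, every flagged window contains a change point.

(b) Suppose that $f_1$ acts on $I^l$ and $f_2$ acts on $I^r$. Let
$$J=\min_{g\in\mathcal H}\Big\{\sum_{i\in I^l\cup I^r}(\mu_i-g(X_i))^2+\rho_n^{-1}\|g\|^2\Big\}$$
be the penalized error of explaining both halves by one function. Then for $\beta\in(0,1)$,
$$\mathbb P\Big((n,t)\text{ is not flagged},\ \ J>12\Gamma_n+8\log\frac{2N^2}{\alpha\beta}\Big)\le\beta .$$

By part (a), the flagged windows are simultaneous confidence intervals for change points.

**Remark 3.2.** If the two halves have the same covariates, then $J\ge\mathcal E/2$. Use the rule of Theorem 3.2 on the left half, take $f_2=0$, and repeat the same covariates on the right half. The right half is then pure noise and adds no information. Hence no valid test detects all breaks with $J\ge cG_n$. Part (b) is therefore optimal up to the factor $\log\log n$ and the additive term $\log N$.

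**Remark 3.3.** We do not claim that the powers of the logarithm in Theorem 3.1 are sharp, and its test need not be computationally efficient. The noise level and the class are assumed known throughout.

## 4 Examples

*Lipschitz functions.* Let $\mathcal F$ consist of the 1-Lipschitz functions $\mathcal X\to[-1,1]$. For $\delta\le1$, $\mathrm{Ldim}(\delta)$ is the largest number of points at mutual distances at least $2\delta$. Indeed, the points on a branch of a shattered tree are so separated, and any values $\pm\delta$ on such a set extend to a function in $\mathcal F$. Theorem 3.1 thus gives the limit on every compact path-connected metric space.

*A four-parameter class.* On $[0,1]$, take the ramps $\max(-1,\min(1,\theta_1x+\theta_2))$, together with the rescalings and shifts of Assumption 3.1. For a deterministic design, the mean vector lies in one of $O(n^2)$ subspaces of dimension at most four, so energy $C\log n$ is detectable. Bisection gives $\mathrm{Ldim}(1)=\infty$, so under feedback the limit is $\sqrt n$ up to logarithms. Essentially nothing improves on the statistic $\sum y_i^2$, which ignores the covariates.

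*Kernels.* For a deterministic design, a $\chi^2$ test on the leading $2D$ eigenvectors of $K$ detects energy $C(\sqrt D+nw_D^2/D)$, by (D.2) below. This gives the middle column of the following table.

**Corollary 4.1.** For fixed dimension $p$ and fixed kernel parameters, the last column holds as $n\to\infty$.

| Class | Order sufficient for deterministic designs | $e_n(\mathcal F)$ |
|---|---|---|
| Matérn kernel on $[0,1]^p$, with $\mathcal H=H^s$, $s>p/2$ | $n^{p/(4s+p)}$ | $\asymp n^{p/(2s+p)}$ |
| Gaussian kernel on $[0,1]^p$ | $(\log n/\log\log n)^{p/2}$ | $\asymp(\log n)^{p+1}/(\log\log n)^{p}$ |
| $\langle\theta,x\rangle$, with $\theta,x$ in the unit ball of $\mathbb R^p$, $p\ge2$ | $1$ | $(p-1+o(1))\log n$ |

The proof is in Appendix E. The constant $p-1$ is the number of parameters that determine the sign of a linear function.

## Appendix A. Proof of the lower bound in Theorem 3.1

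The constant function $n^{-1/2}$ has energy 1. Its data are at total variation distance less than $0.4$ from pure noise, so $e_n\ge1$.

Put $M=\min(M_n,\lfloor\sqrt n\rfloor)$. Since $e_n\ge1$, we may assume $M\ge2000$. Set
$$\delta=\sqrt{M/n},\qquad m=\lfloor M/2000\rfloor,\qquad T=\lfloor n/m\rfloor,\qquad v=4/T,\qquad\kappa=1/512 .$$
Then
$$mT\le n,\qquad 4/n\le v\le\delta^2/250,\qquad nv^2\le10^{-4}. \tag{A.1}$$

Take a $\delta$-shattered tree of depth $m+2$ and fix its first two signs to be $+1,-1$. This leaves a tree of depth $m$ with functions $f_\sigma$, $\sigma\in\{\pm1\}^m$. It also gives two points $x^\pm$ with $f_\sigma(x^+)\ge\delta$ and $f_\sigma(x^-)\le-\delta$ for all $\sigma$. In particular, each range $f_\sigma(\mathcal X)$ is an interval containing 0. Fix paths from every node to $x^+$ and to $x^-$.

Choose a set $\mathcal C\subset[-1,1]$ of at most $C\log n$ *levels* such that every $r\in[-1,1]$ is within $(|r|+\delta)/2000$ of a level. A geometric grid does this because $\delta\ge n^{-1/2}$.

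### A.1 An auxiliary process

Draw $\sigma$ uniformly. A referee who knows $\sigma$ writes a transcript. The *posterior* is the law of $\sigma$ given the transcript so far.

The opening entry is the set $\mathcal C\cap f_\sigma(\mathcal X)$, which has at most $1+|\mathcal C|^2$ possible values. Then, for $t=1,\dots,m$, the referee proceeds as follows. If the posterior probability of $\sigma_t=1$ lies in $[1/4,3/4]$, the referee runs a *stage* at the node $x=x(\sigma_1,\dots,\sigma_{t-1})$. In either case, the referee then writes $\sigma_t$. A stage has four steps.

**Step 1: fixing the scale.** Let $a(\sigma)$ be $f_\sigma(x)$ rounded to the nearest multiple of $\delta/256$. The referee writes a pair $(a_+,a_-)$. The coordinate indexed by the true sign $\sigma_t$ is $a(\sigma)$. The other coordinate is drawn independently from the posterior law of $a$ given the opposite sign.

The pair is independent of $\sigma_t$ given the past. So the new posterior $\pi$ still gives each sign probability at least $1/4$. Put
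$$\Delta=\frac{a_+-a_-}2\ge\delta,\qquad a_0=\frac{a_++a_-}2,\qquad u(z)=\frac{f_\sigma(z)-a_0}{\Delta}.$$
Then $|a_0|\le\Delta$, and $|u(x)-\sigma_t|\le\kappa$ on the support of $\pi$.

**Step 2: choosing an arc.** Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to 0 on $[-\frac18,\frac18]$ and equal to 1 outside $(-\frac14,\frac14)$. The function $d(z)=\mathbb E_\pi\varphi(u(z)-\sigma_t)$ is continuous, and $d(x)=0$.

If $a_0\ge0$, then $u(x^-)<0$ and so $d(x^-)\ge1/4$. If $a_0<0$, then likewise $d(x^+)\ge1/4$. Follow the corresponding path from $x$ until $d$ first equals $1/16$. Call this arc $U$ and its endpoint $x'$. We have
$$\pi\big(|u(z)-\sigma_t|\ge\tfrac14\big)\le\tfrac1{16}\ \ \text{ for } z\in U,\qquad \pi\big(|u(x')-\sigma_t|>\tfrac18\big)\ge\tfrac1{16}. \tag{A.2}$$

**Step 3: creating a slope.** By (A.2) there are signs $b,s$ such that the events
$$A=\{\sigma_t=b,\ s(u(x')-\sigma_t)>\tfrac18\},\qquad B=\{\sigma_t=-b,\ |u(x')-\sigma_t|<\tfrac14\}$$
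satisfy $\pi(A)\ge1/64$ and $\pi(B)\ge3/16$. Define
$$q=\tfrac34-\tfrac{sb}{128},\qquad \pi'=q\,\pi(\cdot\mid A)+(1-q)\,\pi(\cdot\mid B).$$
Then $\pi'\le64\pi$. With probability $\pi'(\sigma)/(64\pi(\sigma))$ the referee writes "continue". Otherwise the referee writes "stop" and the stage ends. This is the splitting device of [3]. Given the past, the stage continues with probability $1/64$, and the posterior is then $\pi'$.

The number $a_0+b\Delta/2$ lies in $[-1,1]$ and has modulus at most $3\Delta/2$. We can therefore choose a level $h=a_0+\bar h\Delta\in\mathcal C$ with $|\bar h-b/2|\le\kappa$.

**Step 4: probing.** The referee repeats the following at most $T$ times. Let $\pi''$ be the current posterior. If $\|\pi''-\pi'\|_1>\kappa$, the stage ends. Otherwise, take the first $z\in U$ with $\mathbb E_{\pi''}f_\sigma(z)=h$. Choose $\lambda\in\{2^{-j}:j\ge1\}$ so that
$$g=\lambda(f_\sigma(z)-h)\qquad\text{satisfies}\qquad v/4\le\mathbb E_{\pi''}g^2\le v. \tag{A.3}$$
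Note that $|g|\le1$. The referee writes a response $Y\sim\mathcal N(g,1)$. Then the referee rings a bell with probability $g^2$ and records whether it rang. A ring ends the stage.

We call each repetition a *probe*, and the pair $(\lambda,h)$ its *type*. There are at most $mT\le n$ probes in all. The rings make the accumulated energy visible in the transcript. All choices above are made from finite sets or as first points on fixed paths, so they can be taken to be Borel functions of the transcript.

### A.2 Proof of the bound

Let $S$ be the number of stages and $R$ the number of rings. Lemma A.2 gives $\mathbb ES\le C\,\mathbb ER$. Lemmas A.1 and A.4 give $\mathbb ER\le Ce_n\log^2n$. Lemma A.3 then yields
$$m\le C\log n\,(1+\mathbb ES)\le Ce_n\log^3n,$$
which is the claim. $\square$

**Lemma A.1.** The point $z$ and the factor $\lambda$ in Step 4 exist. The type always belongs to a fixed set of size at most $C\log^2n$. The level $h$ belongs to the opening entry.

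*Proof.* We have $\mathbb E_{\pi'}\sigma_t=b(2q-1)=b/2-s/64$. Hence $s(\mathbb E_{\pi'}\sigma_t-\bar h)\in[-9\kappa,-7\kappa]$, and
$$\mathbb E_{\pi'}\,s(u(x)-\bar h)\le-6\kappa.$$
At the other endpoint, on $A\cup B$,
$$s(u(x')-\bar h)\ \ge\ W:=s(\sigma_t-\bar h)+\tfrac18\mathbf 1_A-\tfrac14\mathbf 1_B,$$
and
$$\mathbb E_{\pi'}W\ge-9\kappa+\frac{3q-2}8\ge5\kappa .$$
Both $u(x)-\bar h$ and $W$ have modulus at most 2 on $A\cup B$, and this set supports $\pi''$. Passing from $\pi'$ to $\pi''$ therefore changes their means by at most $2\kappa$. So the continuous function $z\mapsto\mathbb E_{\pi''}u(z)-\bar h$ has opposite signs at the ends of $U$, and it has a zero.

For any $z\in U$, (A.2) shows that the event $|u(z)-\sigma_t|<1/4$ has probability at least $2/3$ under $\pi(\cdot\mid B)$. Its $\pi''$-probability is thus at least $\frac23\cdot\frac{31}{128}-\kappa>\frac18$. On this event $|u(z)-\bar h|>1/5$. Consequently,
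$$v\le\delta^2/200\le\mathbb E_{\pi''}(f_\sigma(z)-h)^2\le4 .$$
The smallest $j\ge1$ for which the upper bound in (A.3) holds also satisfies the lower bound, and $j\le C\log n$. This bounds the number of types.

Finally, on the support of $\pi$, the level $h$ lies between the values of $f_\sigma(x)$ for the two signs of $\sigma_t$. Every range is an interval containing 0, so some $f_\sigma$ in this support attains $h$. Hence $h$ is in the opening entry. $\square$

**Lemma A.2.** Given the past, every stage ends in a ring with probability at least $\kappa^2/4096$.

*Proof.* Condition on "continue", and let $r$ be the probability of a ring. It suffices to show that $r\ge\kappa^2/64$.

Under an auxiliary law $Q$, let $\sigma\sim\pi'$, and let the responses be independent standard normal variables, independent of $\sigma$. Compute the probes by the rule of Step 4 as though the bell never rings. With the product running over the probes made, put
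$$\Lambda(\sigma)=\prod_i(1-g_i^2)\exp\big(g_iY_i-g_i^2/2\big).$$
On the event of no ring, $\Lambda$ is the density of the true law with respect to $Q$. Thus $\mathbb E_Q\Lambda=1-r$. Each factor has conditional second moment $(1-g_i^2)^2\exp(g_i^2)\le1$. Hence
$$\mathbb E_Q\Lambda^2\le1,\qquad\mathbb E_Q(\Lambda-1)^2\le2r .$$

Let $E$ be the event that the stage ends because the posterior has moved by more than $\kappa$. That posterior is $\Lambda\pi'/\mathbb E_{\pi'}\Lambda$, and its $\ell_1$-distance from $\pi'$ is at most $2\mathbb E_{\pi'}|\Lambda-1|$. Markov's inequality gives $Q(E)\le8r/\kappa^2$. By Cauchy–Schwarz, the true probability of $E$ is $\mathbb E_Q\Lambda\mathbf 1_E\le\sqrt{8r}/\kappa$.

By (A.3), the probability of $T$ probes without a ring is at most $(1-v/4)^T\le1/2$. Therefore
$$1\le r+\sqrt{8r}/\kappa+1/2,$$
which forces $r\ge\kappa^2/64$. $\square$

**Lemma A.3.** $m\le C\log n\,(1+\mathbb ES)$.

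*Proof.* The transcript determines $\sigma$, so their mutual information is $m\log2$. We bound it by the chain rule.

The opening entry contributes at most $C\log n$. Within a stage, Steps 1 and 3 have at most $C/\delta^2\le Cn$ outcomes. Each response contributes at most $\frac12\log(1+v)$. Each record of the bell contributes at most its entropy, which is at most $v(1+\log(1/v))$. Since $Tv=4$ and $v\ge4/n$, a stage contributes at most $C\log n$.

The entry $\sigma_t$ contributes at most $\log2$. If no stage was run at node $t$, its posterior probability is outside $[1/4,3/4]$, and it contributes at most $\log2-1/8$. Altogether,
$$m\log2\le C\log n\,(1+\mathbb ES)+m\log2-(m-\mathbb ES)/8.\qquad\square$$

**Lemma A.4.** For every $e>e_n$, the expected number of rings at probes of a given type is at most $2\lceil5e\rceil$.

*Proof.* Fix a type $(\lambda,h)$. Condition on the transcript up to the opening entry, or up to some ring. By Lemma A.1 we may assume that $h$ is in the opening entry. For each $\sigma$ still possible, the function $g_\sigma=\lambda(f_\sigma-h)$ belongs to $\mathcal F$ by Assumption 3.1 and has a zero $z_\sigma$. We use the rest of the process to define two kinds of design.

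*The design for $g_\sigma$* plays the referee. At a probe of type $(\lambda,h)$, it takes $z$ as the next covariate and uses the actual response as $Y$. It generates all other entries, including responses of other types, with its own randomness. When the transcript ends, it places the remaining covariates at $z_\sigma$.

*The null design* also uses the actual response, now pure noise, at each probe of type $(\lambda,h)$. It draws every other entry from the conditional law that this entry has in the auxiliary process, given the transcript so far. The finished transcript specifies some $\sigma$, and the remaining covariates are placed at $z_\sigma$.

Average the first design over the posterior of $\sigma$. The two laws of the transcript and data then have the same conditional distributions at every step, except for the responses at probes of type $(\lambda,h)$. There the shift has conditional mean zero and variance at most $v$. By (2.1) and (A.1), the Kullback–Leibler divergence is at most $10^{-4}$. By Pinsker's inequality, the total variation distance is at most $0.01$.

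Let $\mathcal E$ be the sum of $g^2$ over the remaining probes of this type. Applying a test that detects energy $e$, we obtain
$$\mathbb P(\mathcal E\ge e)\le\mathbb P(\text{reject})+\mathbb P(\text{accept},\ \mathcal E\ge e)\le0.21 .$$

Given $\sigma$ and the past, a probe rings with probability $g^2$. Consider the probes of this type after which the running sum of $g^2$ is still below $e$. They produce at most $e$ rings in expectation. So, with $w=\lceil5e\rceil$, the probability of at least $w$ further rings of this type is at most $0.21+e/w\le1/2$.

Apply this bound after the opening entry and again after every $w$-th ring of this type. The probability of at least $jw$ such rings is at most $2^{-j}$. Their expected number is therefore at most $2w$. $\square$

## Appendix B. Proof of the upper bound in Theorem 3.1

For predictable $a_i$, the exponential supermartingale gives
$$\mathbb P\Big(\sum a_i\varepsilon_i>\tfrac12\sum a_i^2+u\Big)\le \exp(-u). \tag{B.1}$$
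Applying this to $-a_i/2$ shows that, with probability at least $1-\exp(-u)$,
$$\sum a_i\varepsilon_i\ge-\tfrac14\sum a_i^2-2u. \tag{B.2}$$

We have $\sum y_i^2=\sum\varepsilon_i^2+\mathcal E+2\sum f(X_i)\varepsilon_i$, and $\sum\varepsilon_i^2\sim\chi^2_n$ under every design. By (B.2), rejecting for large $\sum y_i^2$ detects energy $C\sqrt n$.

For the other bound, let $\delta_*=\sqrt{(M_n+1)/n}$, so that $\mathrm{Ldim}(\delta_*)\le M_n$. Fix a sign $s$ and a scale $\delta=2^{j+2}\delta_*\le1/2$ with integer $j\ge0$. Say that $f$ gives $x$ the label 1 if $sf(x)>2\delta$, the label 0 if $sf(x)<\delta$, and no label otherwise.

For $V\subset\mathcal F$, let $d(V)$ be the largest depth of a tree shattered by $V$ with these labels, with $d(\emptyset)=-1$. Since $(f-3s\delta/2)/2\in\mathcal F$, we have $d(\mathcal F)\le\mathrm{Ldim}(\delta/4)\le M_n$. At any point, at least one of the two labelled subclasses of a nonempty $V$ has smaller $d$ than $V$.

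Each set $E\subset\{1,\dots,n\}$ with $|E|\le M_n$ defines a predictable sequence $b_i\in\{0,1\}$ as follows. Start with $V=\mathcal F$. At time $i$, predict the label of $X_i$ whose subclass of $V$ has larger $d$, choosing 0 in a tie. If $i\notin E$, let $b_i$ be this prediction. If $i\in E$, let $b_i$ be the opposite label and replace $V$ by the corresponding subclass. These rules are Borel, because the strict inequalities make $d$ lower semicontinuous in the points.

Given $f$ and the covariates, let $E$ consist of the times at which the label given by $f$ contradicts the prediction. Then $f$ stays in $V$, and $d(V)$ drops at each such time. Hence $|E|\le M_n$, and
$$\mathbf 1\{sf(X_i)>2\delta\}\le b_i\le\mathbf 1\{sf(X_i)\ge\delta\}. \tag{B.3}$$

The number of triples $(s,\delta,E)$ is at most $H=C(n+1)^{M_n}\log n$. Put $u=\log(10H)$, and reject if $\sum b_i(s\delta y_i-\delta^2/2)>u$ for some triple. By (B.1), the level is at most $1/10$.

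Under the alternative, (B.2) holds with $a_i=s\delta b_i$ for all triples with probability at least $9/10$. For a triple satisfying (B.3), the statistic is then at least $\frac14\delta^2\sum b_i-2u$. Acceptance implies $\delta^2\sum b_i\le12u$. So the points with $2\delta<sf(X_i)\le4\delta$ carry energy at most $192u$.

The points with $|f(X_i)|\le8\delta_*$ carry energy at most $64(M_n+1)$. Summing over $s$ and $\delta$, and using $M_n\ge1$, we get $\mathcal E\le CM_n\log^2n$. $\square$

## Appendix C. Proof of the upper bounds for kernels

We use the method of mixtures, as in [1].

**Lemma C.1.** Let $I$ be an interval and let $\nu_i$ be predictable. With probability at least $1-\exp(-u)$, all $g\in\mathcal H$ satisfy
$$2\sum_{i\in I}(g(X_i)-\nu_i)\varepsilon_i-\sum_{i\in I}(g(X_i)-\nu_i)^2-\rho^{-1}\|g\|^2\le\ell(I)+2u .$$

*Proof.* For fixed $g$, the exponential of one half of the first two terms has mean at most 1. Average it over $g=\sqrt\rho\sum_{j\le j_0}\xi_j\phi_j$, where $(\phi_j)$ is an orthonormal basis of $\mathcal H$ and the $\xi_j$ are independent standard normal variables.

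By Gaussian integration, as $j_0$ increases the average tends to $\exp((Z-\ell(I))/2)$, where $Z$ is the maximum of the left side over $g$. Fatou's lemma and Markov's inequality finish the proof. $\square$

*Proof of Theorem 3.3.* We use the identity
$$-2L(I)=\min_g\Big\{\sum_{i\in I}(y_i-g(X_i))^2+\rho^{-1}\|g\|^2\Big\}.$$
If one function from $\mathcal F$ acts on $I$, substituting it for $g$ gives
$$2L(I)+\sum_{i\in I}\varepsilon_i^2\ge-\rho^{-1}. \tag{C.1}$$

(a) Take $u=\log(2N^2/\alpha)$ and a window without a change. Lemma C.1 with $\nu=\mu$ gives $2L(I)+\sum_I\varepsilon_i^2\le\ell(I)+2u$ on both halves, with probability at least $1-\alpha/N^2$. Together with (C.1) on the whole window, this gives $A_n(t)\le x_{n,\alpha}(t)$. There are at most $N^2$ windows.

(b) Apply Lemma C.1 on $I=I^l\cup I^r$ to $g/2$, with $\nu=\mu/2$ and $u'=\log(1/\beta)$. With probability at least $1-\beta$, all $g$ satisfy
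$$2\sum_I(g(X_i)-\mu_i)\varepsilon_i\le\tfrac12\Big(\sum_I(g(X_i)-\mu_i)^2+\rho^{-1}\|g\|^2\Big)+2\ell(I)+4u'.$$
Hence $-2L(I)\ge\sum_I\varepsilon_i^2+J/2-2\ell(I)-4u'$. Adding (C.1) for the two halves yields
$$2A_n(t)\ge J/2-2\ell(I)-4u'-2\rho^{-1}.$$
By Fischer's inequality, $\ell(I)\le\ell(I^l)+\ell(I^r)\le2\gamma_n(\rho)$. So the right side exceeds $2x_{n,\alpha}(t)$ when $J>12\Gamma_n+8(u+u')$. $\square$

*Proof that $e_n\le2\Gamma_n+28$.* Let
$$Z_\rho=\max_g\Big\{2\sum g(X_i)y_i-\sum g(X_i)^2-\rho^{-1}\|g\|^2\Big\}. \tag{C.2}$$
With $\rho=\rho_n$ and $u=\log10$, reject when $Z_\rho>\gamma_n(\rho)+2u$. Lemma C.1 controls the level. Taking $g=f$ and using (B.2) gives $Z_\rho\ge\mathcal E/2-4u-\rho^{-1}$ with probability at least $9/10$. Since $12u<28$, the claim follows. $\square$

## Appendix D. Proof of the remaining parts of Theorem 3.2

### D.1 The lower bound

In this subsection, constants may depend on $b_0$. Sampling $h_0/\sqrt n$ at one fixed point shows that $e_n\ge b_0^2$. We may therefore assume that $G_n$ exceeds a large constant.

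Let $D$ attain the maximum in $G_n$, and put $w=w_D\le1$ and $q=nw^2/D^2$. We claim that $q\ge1$. Suppose that $q<1$. If $D<8$, then $G_n$ is bounded. If $D\ge8$, then $\lceil D/2\rceil$ gives the value at least $\frac D2\log(1+3q)>D\log(1+q)$. Both cases are impossible. It follows that $D\le\sqrt n$ and $D\le2G_n$.

**Arcs.** Let $x_1,\dots,x_D$ maximize the Gram determinant. Each $x_j$ then maximizes the distance of $k_x$ from the span of the other $D-1$ elements, so this distance is at least $w$. The dual basis $h_1,\dots,h_D$ of $k_{x_1},\dots,k_{x_D}$ therefore satisfies $h_j(x_l)=\mathbf 1\{j=l\}$ and $\|h_j\|\le1/w$.

Define a continuous map $\psi:\mathcal X\to\mathbb R^D$ by
$$\psi_j(x)=h_0(x_j)h_j(x)/h_0(x).$$
Then $\psi(x_j)$ is the $j$-th unit vector $\mathbf e_j$. Follow a path from $x_j$ towards another $x_l$ until $|\psi-\mathbf e_j|$ first equals $1/4$. Call this arc $U_j$ and its endpoint $x_j'$.

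**A function that changes sign on many arcs.** Let $F=\langle\xi,\psi\rangle+\xi_0$, where $(\xi_0,\xi)$ is standard normal in $\mathbb R^{D+1}$. The covariance matrix of $(F(x_j),F(x_j'))$ has trace at most 5. With $a=\psi(x_j')-\mathbf e_j$, its determinant is $2|a|^2-a_j^2\ge1/16$. Hence the event
$$F(x_j)\le-1,\qquad F(x_j')\ge1$$
has probability at least an absolute constant $p_0>0$.

With probability at least $p_0/2$, this event occurs for at least $p_0D/2$ indices. Also, $\mathbb E\|h_0F\|^2\le2D/w^2$. By Markov's inequality we can fix a realization of $F$ with $\|h_0F\|^2\le CD/w^2$ and with $m\ge p_0D/2$ such indices. Keep only these $m$ arcs.

**Prior and rule.** Let $\eta=1/100$ and $\delta^2=c_0w/\sqrt n$, where $c_0$ is a small absolute constant. Put
$$f=\delta\,h_0\,\big(F+\eta\langle\vartheta,\psi\rangle\big),\qquad\vartheta\sim\mathcal N(0,\mathrm{Id}_D).$$
Then $\mathbb E\|f\|^2\le C\delta^2D/w^2=Cc_0/\sqrt q$. For small $c_0$, we have $f\in\mathcal F$ with probability at least $0.99$.

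Visit the $m$ arcs cyclically. At each visit, sample at the first zero of the posterior mean of $f$ on the current arc. If there is none, use the first arc that has a zero. If no arc has one, sample at $x_1$.

The posterior means $\hat\vartheta_i$ form a martingale. Call $U_j$ *good* if $\eta|\langle\hat\vartheta_i,\psi\rangle|<1$ at both of its endpoints for all $i\le n$. On a good arc, the posterior mean of $f$ always has a zero. By Doob's inequality, an arc fails to be good with probability at most $3\eta^2$. So, with probability at least $0.99$, at least half of the arcs are good.

As long as some arc has a zero, the next shift is conditionally Gaussian with mean zero and variance at most $\delta^2$. Stop the data when this first fails. By (2.1), the stopped data have divergence at most $n\delta^4\le c_0^2$ from their null law under the same rule. For small $c_0$, every test of level $1/10$ therefore rejects with probability at most $0.2$ under the prior.

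**Information.** The final posterior precision of $\vartheta$ is
$$V=\mathrm{Id}+\eta^2\delta^2\sum_i h_0(X_i)^2\,\psi(X_i)\psi(X_i)^T.$$
Suppose that at least half of the arcs are good. Each of the $r=\lfloor n/m\rfloor$ complete cycles then samples $m'\ge m/2$ distinct arcs.

The matrix whose rows are the corresponding vectors $\psi(X_i)$ is within squared Frobenius distance $m'/16$ of a matrix with orthonormal rows. By Mirsky's inequality, its singular values $s_j$ satisfy $\sum(s_j-1)^2\le m'/16$. So at least $3m'/4$ of them are at least $1/2$. Averaging over the cycles and using concavity of $\log\det$, we get
$$\log\det V\ge\frac{3m}8\log\Big(1+\frac{r\eta^2\delta^2b_0^2}4\Big)\ge cD\log(1+\sqrt q)\ge \frac c2\,G_n .$$
Here we used $r\delta^2\ge n\delta^2/(2D)=c_0\sqrt q/2$.

**Energy.** Let $\bar\Lambda$ be the density of the data under the prior with respect to the null law. The log-likelihood ratio of the true $f$ is $\sum f(X_i)\varepsilon_i+\mathcal E/2$. Bayes' formula gives
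$$\sum f(X_i)\varepsilon_i+\frac{\mathcal E}2=\log\bar\Lambda+\frac12\log\det V-\frac12(\vartheta-\hat\vartheta_n)^TV(\vartheta-\hat\vartheta_n)+\frac12|\vartheta|^2. \tag{D.1}$$
Under the prior, $\mathbb P(\log\bar\Lambda<-u)\le\exp(-u)$. Each of the two quadratic forms has the law $\chi^2_D$. By (B.1), the left side is at most $\mathcal E+u$ with probability at least $1-\exp(-u)$. Thus, with probability at least $0.99$,
$$\mathcal E\ge\tfrac12\log\det V-C\sqrt D.$$

Since $D\le2G_n$ and $G_n$ is large, the event $\{f\in\mathcal F,\ \mathcal E\ge cG_n\}$ has probability at least $0.97$. A test that detects energy $cG_n$ would reject with probability at least $0.87$. This contradicts the bound $0.2$ obtained above. $\square$

### D.2 Comparison of $\Gamma_n$ and $G_n$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of any $n$ points. The Eckart–Young theorem gives
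$$\sum_{i\ge D}\lambda_i\le nw_D^2,\qquad\text{and hence}\qquad\lambda_i\le\frac{nw_D^2}{D}\ \text{ for } D=\lceil i/2\rceil. \tag{D.2}$$

Put $G=\max(G_n,2)$, $D_*=\lceil G\rceil$ and $\rho=1/D_*$. For $D\ge2$ we have $nw_D^2\le D^2(\exp(G/D)-1)$. So the indices $i\ge D_*$ contribute at most $\rho nw_{D_*}^2\le2D_*$ to $\sum_i\log(1+\rho\lambda_i)$.

For $3\le i<D_*$, (D.2) gives $\log(1+\rho\lambda_i)\le2G/i$. Every term is also at most $\log(1+n)$. Therefore
$$\Gamma_n\le3D_*+2\log(1+n)+\sum_{i\le G}\min\Big(\frac{2G}i,\ \log(1+n)\Big)\le C(G_n\log\log n+\log n).\qquad\square$$

## Appendix E. Proof of Corollary 4.1

The first two kernels are positive on the cube, so Theorem 3.2 applies to them. Constants may depend on $p$ and on the kernel.

**Matérn kernel.** The $w_D$ are the approximation numbers of the embedding $H^s([0,1]^p)\to C([0,1]^p)$. These are known to be of order $D^{1/2-s/p}$ [19]. Taking $D\asymp n^{p/(2s+p)}$ gives $G_n\ge cD$. By (D.2), $\lambda_i\le Cn\,i^{-2s/p}$. With $\rho=1/D$ we get
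$$\Gamma_n\le D+\sum_i\log\big(1+C(D/i)^{2s/p}\big)\le CD .$$

**Gaussian kernel.** For $k(x,x')=\exp(-|x-x'|^2/\theta^2)$, the functions
$$\phi_a(x)=\sqrt{(2/\theta^2)^{|a|}/a!}\ x^a\exp(-|x|^2/\theta^2),\qquad a\in\mathbb N_0^p,$$
form an orthonormal basis of $\mathcal H$. Truncating at degree $j$ gives $w_D\le\exp(-cj\log j)$ for $D>(j+1)^p$ and large $j$.

Conversely, let $D=(j+1)^p$. Take the tensor Lagrange polynomials of the uniform grid with $D$ points, and multiply them by $\exp(-|x|^2/\theta^2)$. The polynomial coefficients have absolute sum at most $(2j)^{pj}$, so these functions have norm at most $\exp(Cj\log j)$. Any subspace of dimension less than $D$ is orthogonal to some nonzero $f$ in their span. Evaluating on the grid gives $\sup|f|\ge\|f\|\exp(-Cj\log j)$, and so $w_D\ge\exp(-Cj\log j)$.

Thus $\log(1/w_D)\asymp D^{1/p}\log D$. We can choose $D\asymp(\log n/\log\log n)^p$ with $w_D^2\ge n^{-1/2}$, which gives $G_n\ge cD\log n$. We can choose another $D$ of the same order with $w_D^2\le1/n$. With $\rho=1$, (D.2) then gives $\Gamma_n\le2+D\log(1+n)$.

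**Linear regression, lower bound.** Let $\theta=\delta\vartheta$, where $\vartheta\sim\mathcal N(0,\mathrm{Id}_p)$ and $\delta=1/\log n$. Then $|\theta|\le1$ with probability tending to one. Put $v=(\log n)^2/n$, and let $V$ be the current posterior precision of $\vartheta$.

Suppose the second smallest eigenvalue of $V$ is at most $\delta^2/v$. The span of the two lowest eigenvectors contains a unit vector orthogonal to the posterior mean. The posterior variance of $f$ at this vector is at least $v$. Shrink the vector until the variance equals $v$, and sample there. Once the eigenvalue condition fails, sample at 0.

By (2.1), the divergence from the null is at most $nv^2\to0$. Each nonzero covariate multiplies $\det V$ by $1+v$. At the end, therefore,
$$\log\det V\ge\min\big(n\log(1+v),\ (p-1)\log(\delta^2/v)\big)=(p-1-o(1))\log n .$$
For any fixed $\zeta>0$, (B.1) gives $\sum f(X_i)\varepsilon_i\le\zeta\mathcal E/2+O_{\mathbb P}(1)$. Then (D.1) yields $(1+\zeta)\mathcal E\ge\log\det V-O_{\mathbb P}(1)$. Letting $\zeta\to0$ proves the lower bound.

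**Linear regression, upper bound.** Let $\rho$ range over $\{2^{-j}:0\le j\le\log_2n\}$. With $Z_\rho$ from (C.2), reject if some $\rho$ satisfies
$$Z_\rho>\log\det\Big(\mathrm{Id}+\rho\sum X_iX_i^T\Big)+2\log\big(10(1+\log_2n)\big).$$
Lemma C.1 controls the level.

If $\mathcal E\ge1$, then $|\theta|^2\ge1/n$, and some $\rho$ in the grid lies in $[|\theta|^2,2|\theta|^2]$. Apply Hadamard's inequality in an orthonormal basis containing $\theta/|\theta|$. It bounds the determinant by $(1+2\mathcal E)(1+n)^{p-1}$.

Taking $g=f$ in (C.2) and using (B.1) gives $Z_\rho\ge(1-\zeta)\mathcal E-C/\zeta$ with probability at least $9/10$, for any $\zeta\in(0,1)$. Letting $\zeta\to0$ slowly shows that the test detects energy $(p-1+o(1))\log n$. $\square$

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] K. J. Åström and B. Wittenmark. On self tuning regulators. *Automatica* 9, 1973.

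[3] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[4] V. Avanesov. Nonparametric change point detection in regression. arXiv:1903.02603, 2019.

[5] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[6] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9, 1963.

[7] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[9] A. Kyle. Continuous auctions and insider trading. *Econometrica* 53, 1985.

[10] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

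[11] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[12] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[14] M. Liu, Z. Shang and G. Cheng. Nonparametric testing under random projection. arXiv:1802.06308.

[15] P.-F. Massiani, C. Fiedler, L. Haverbeck, F. Solowjow and S. Trimpe. Kernel conditional tests from learning-theoretic bounds. arXiv:2506.03898.

[16] A. Rakhlin and K. Sridharan. Online non-parametric regression. *COLT*, 2014.

[17] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57, 2011.

[18] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

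[19] J. Vybíral. Widths of embeddings in function spaces. *J. Complexity* 24, 2008.
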